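# Phase-Unwrapping with Ties on General Graphs: An Algorithm with Exponent 2/7 and Matching Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phase unwrapping asks for a surface that has given values modulo $2\pi$ and jumps across as little of the edge weight of a graph as possible. Suppose that some unwrapping jumps on only an $\epsilon$ fraction of the weight. We ask how small a fraction can be attained efficiently on an arbitrary graph, independently of its size. The answer depends on how ties are treated. If a difference of exactly $\pi$ counts as a jump, then known methods give roughly $\epsilon^{1/2}$. If it does not, or more generally if differences up to a fixed tolerance in $[\pi,2\pi)$ are accepted, we give a randomized algorithm that attains $O(\epsilon^{2/7}\log(1/\epsilon))$ in expectation. We also prove that attaining $c\,\epsilon^{2/7}$ is Unique-Games hard for all small $\epsilon$, where $c>0$ depends only on the tolerance.

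## 1 Introduction

Interferometric instruments measure a real quantity, the phase, only up to an integer multiple of $2\pi$. Restoring the missing multiples is called phase unwrapping. In the widely used $L^0$ formulation [7], the samples are the vertices of a weighted graph, and one minimizes the weight of the edges across which the restored phase jumps. The problem is NP-hard [4]. Bar-Yehuda and Yavneh [1] approximate it within a factor of two on planar graphs, and note that they know of no constant factor for general graphs. Non-planar graphs arise with three-dimensional data, and when redundant edges are added to an image [14].

In applications one expects the true surface to have few jumps. It is therefore natural to ask: if an unwrapping with an $\epsilon$ fraction of jumps exists, how good an unwrapping can we find? To make this precise, one must say what a jump is. The abstract of [1] counts differences larger than $\pi$. Its formal definition also counts differences equal to $\pi$, and its Remark 1 then discards the tied edges. We show that this choice changes the answer. When ties are jumps, the attainable fraction is $\epsilon^{1/2}$. When ties are accepted, or the tolerance is any fixed number between $\pi$ and $2\pi$, it is $\epsilon^{2/7}$. Both statements hold up to a logarithmic factor, with randomized algorithms for the upper bounds and reductions from Unique Games [11] for the lower bounds.

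Guarantees of this kind were introduced by Zwick [17] and are known as robust satisfiability. Without ties, unwrapping is a system of equations $y-x=d$ over the integers. The exponent $1/2$ is then what the work on unique games [3, 12, 15] predicts, and we include it only for comparison. With ties, constraints such as $y-x\in\{0,1\}$ appear. Robust algorithms for such constraints are known over a fixed finite domain [2, 5], but their guarantees deteriorate with the domain size, and restricting our variables to $M$ values may already cost a fraction of order $1/M$. For the one-sided constraint $y-x\ge1$ over the integers, any robust guarantee is Unique-Games hard [9]. The optimal losses that we know of in this literature are linear, square-root, or inverse-logarithmic [5, 10, 12]. We know of no earlier problem of this kind whose optimal exponent was shown to lie strictly between $0$ and $1/2$. Our aim is to show that phase unwrapping with ties is such a problem.

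## 2 Problem Formulation

As in [1], we rescale so that the period is 1. The input is a graph, $G=(V,E)$, non-negative edge weights, $w_e$, that sum to 1, and a wrapped vector, $\psi\in[0,1)^V$. Fix a tolerance, $0<\tau<1$.

**PUP$_\tau$:**

$$\text{Minimize over }\phi:\ \sum_{e=\{u,v\}:\ |\phi[u]-\phi[v]|>\tau}w_e,\qquad\text{subject to }\ \phi-\psi\in\mathbb Z^V. \tag{1}$$

An edge that appears in the sum is *violated*, and the sum is the *cost* of $\phi$. The problem of [1], which we call the *strict* PUP, has "$\ge1/2$" in place of "$>\tau$".

**Remark 1** *Tolerances $\tau\ge1$ need not be considered, since $\phi=\psi$ then has cost zero.*

### 2.1 From PUP to an interval problem

Orient each edge, $e=(u,v)$, and put $\Delta=\phi-\psi$. The edge is not violated exactly when $\Delta[v]-\Delta[u]$ belongs to

$$A_e=\{d\in\mathbb Z:\ |\psi[v]-\psi[u]+d|\le\tau\}.$$

This set consists of at most two consecutive elements of $\{-1,0,1\}$. Hence, PUP$_\tau$ is a special case of the following Interval Difference problem, and so is the strict PUP.

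**Min ID Problem:** Given a directed multigraph with weights that sum to 1, and, for every edge, a set $A_e$ of at most two consecutive elements of $\{-1,0,1\}$,

$$\text{Minimize over }\Delta\in\mathbb Z^V:\ \sum_{e=(u,v):\ \Delta[v]-\Delta[u]\notin A_e}w_e. \tag{2}$$

An instance is *rigid* if $|A_e|\le1$ for all $e$. The strict PUP and PUP$_\tau$ with $\tau<1/2$ yield only rigid instances. There is also a reduction in the other direction.

**Proposition 1** *Let $1/2\le\tau<1$, and let $r$ be an integer with $0<1/(2r)<\min(\tau,1-\tau)$. An instance of Min ID whose sets are $\{0\}$, $\{1\}$ and $\{0,1\}$ can be transformed in polynomial time into an instance of PUP$_\tau$ whose optimum is smaller by exactly the factor $2r$. If $\{0,1\}$ does not occur, the same holds for $0<\tau<1/2$, and for the strict PUP with $r=2$.*

**Proof.** Set $\psi=0$ at the original vertices. Replace each edge, $e$, by a path of $2r$ edges, each of weight $w_e/(2r)$. The increments of $\psi$ along the path, modulo 1, are as follows.

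- For $A_e=\{0\}$, all are $0$.
- For $A_e=\{1\}$, all are $1/(2r)$.
- For $A_e=\{0,1\}$, $r$ of them are $1/(2r)$, one is $1/2$, and the rest are $0$.

An edge with increment $0$, $1/(2r)$ or $1/2$ is not violated exactly when the increment of $\phi$ is $0$, $1/(2r)$ or $\pm1/2$, respectively. Thus, integer values at the ends of the path extend without violations if and only if their difference lies in $A_e$. Otherwise, they extend with a single violation. □

### 2.2 The rigid case

**Proposition 2** *Given $\epsilon\in(0,1/2]$ and a rigid instance with optimum at most $\epsilon$, a solution of expected cost $O(\sqrt{\epsilon\log(1/\epsilon)})$ can be found in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Drop the edges with $A_e=\emptyset$, whose weight is at most $\epsilon$. Reading the other equations modulo $M=\lceil1/\epsilon\rceil$ gives a unique game with $M$ labels. The algorithm of [3] satisfies all but $O(\sqrt{\epsilon\log M})$ of its weight. Add a common random residue to all labels and take representatives in $\{0,\dots,M-1\}$. A satisfied congruence then fails as an integer equation with probability at most $1/M$. □

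## 3 An algorithm with exponent 2/7

**Theorem 1** *Given $\epsilon\in(0,1/2]$ and an instance of Min ID with optimum at most $\epsilon$, a randomized algorithm finds a solution of expected cost $O(\epsilon^{2/7}\log(1/\epsilon))$, in time polynomial in the input size and $1/\epsilon$. In particular, this holds for PUP$_\tau$ on every graph and for every $\tau$.*

All implied constants in this section are absolute. We may assume that $\epsilon$ is smaller than a suitable constant, since every solution costs at most 1. We again drop the edges with $A_e=\emptyset$. Put $L=\lceil\log_2(1/\epsilon)\rceil$. For a random function, $y$, on the edges, write $\|y\|=\sum_ew_e\,\mathbb E|y_e|$.

The algorithm first computes a target difference for each edge. It then builds a real-valued surface that follows these targets, and finally rounds that surface.

### 3.1 Solutions modulo a period

Let $\Theta$ be a finite set of real frequencies, to be specified by the algorithm. Our relaxation has three kinds of variables: a probability distribution, $\nu_e$, on each $A_e$; a number, $\epsilon_e\ge\epsilon$, for each edge; and a Hermitian positive semidefinite matrix, $X^\theta$, with unit diagonal, for each $\theta\in\Theta$. The constraints are

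$$\sum_ew_e\epsilon_e\le2\epsilon,\qquad \Big|X^\theta_{vu}-\sum_{d\in A_e}\nu_e(d)\,\mathrm e^{\mathrm i\theta d}\Big|\le2\epsilon_e\quad\text{for all }e=(u,v),\ \theta\in\Theta. \tag{3}$$

This semidefinite program is feasible. Indeed, given an optimal $\Delta$, take $X^\theta_{vu}=\mathrm e^{\mathrm i\theta(\Delta[v]-\Delta[u])}$. On violated edges take $\epsilon_e=1$ and any $\nu_e$. On the others take $\epsilon_e=\epsilon$, with $\nu_e$ concentrated at $\Delta[v]-\Delta[u]$. As is customary, we ignore numerical precision. Errors much smaller than $\epsilon$ are absorbed by doubling the $\epsilon_e$, which affects only the constants.

Fix a solution of (3), and let $m_e$ and $p_e$ be the mean and the variance of $\nu_e$. The means are the targets. Since $A_e$ has at most two consecutive elements,

$$|m_e|\le1,\qquad p_e\le1/4,\qquad [m_e-p_e,\ m_e+p_e]\subseteq[\min A_e,\ \max A_e]. \tag{4}$$

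Let $P>0$ be real and let $k\ge1$ be an integer, with $\theta=2\pi/(Pk)\in\Theta$. By the Schur product theorem, there is a circular complex Gaussian vector, $Z$, with $\mathbb E\,Z_v\overline{Z_u}=(X^\theta_{vu})^k$. Following the rounding of Goemans and Williamson [8], we keep only its arguments. We call

$$\alpha[v]=\frac P{2\pi}\arg Z_v$$

a *$(P,k)$-phase*. Its *noise* on $e=(u,v)$ is the number $\eta_e\in[-P/2,P/2)$ that is congruent to $\alpha[v]-\alpha[u]-m_e$ modulo $P$.

**Proposition 3** *The noise of a $(P,k)$-phase can be written as $\eta_e=\eta'_e+\eta''_e$, where*

$$\mathbb E|\eta'_e|\le3P\sqrt{k\epsilon_e},\qquad \mathbb E|\eta''_e|\le\frac5{\sqrt k},\qquad \mathbb E(\eta''_e)^2\le\frac{40Lp_e}k. \tag{5}$$

*In particular, $\|\eta\|\le5\big(P\sqrt{k\epsilon}+1/\sqrt k\big)$.*

**Proof.** Let $\rho=(X^\theta_{vu}\mathrm e^{-\mathrm i\theta m_e})^k$. By (3) and the inequality $|\mathrm e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$,

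$$|X^\theta_{vu}\mathrm e^{-\mathrm i\theta m_e}-1|\le2\epsilon_e+\theta^2p_e/2.$$

Since $|X^\theta_{vu}|\le1$, it follows that $|1-\rho|\le k(2\epsilon_e+\theta^2p_e/2)$.

Write $\mathrm e^{-\mathrm ik\theta m_e}Z_v=\rho Z_u+\sqrt{1-|\rho|^2}\,W$, with $W$ a standard complex Gaussian independent of $Z_u$. Let $\zeta=\mathrm e^{-\mathrm ik\theta m_e}Z_v/Z_u$. Then $|\eta_e|=\frac P{2\pi}|\arg\zeta|\le\frac P2|\zeta-1|$. By the Cauchy–Schwarz inequality,

$$|\zeta-1|^2\le\big(|1-\rho|^2+1-|\rho|^2\big)R\le2|1-\rho|\,R,\qquad\text{where }R=1+|W/Z_u|^2.$$

Therefore, $\eta_e^2\le b^2R$, where $b^2=P^2k\epsilon_e+\pi^2p_e/k$.

The variables $|W|^2$ and $|Z_u|^2$ are independent exponentials, so $\Pr[R>y]=1/y$ for $y\ge1$. Also, $\eta_e^2\le P^2\le b^2/\epsilon$, because $\epsilon_e\ge\epsilon$. Hence,

$$\mathbb E|\eta_e|\le2b,\qquad \mathbb E\,\eta_e^2\le b^2\,\mathbb E\min(R,1/\epsilon)=b^2\big(1+\ln(1/\epsilon)\big)\le2Lb^2.$$

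If the first term of $b^2$ is at least as large as the second, take $(\eta'_e,\eta''_e)=(\eta_e,0)$. Otherwise, take $(0,\eta_e)$. This gives (5). The last claim follows from $\sum_ew_e\sqrt{\epsilon_e}\le\sqrt{2\epsilon}$. □

Thus, increasing $k$ suppresses the noise caused by two-element sets, but amplifies the noise caused by violations.

### 3.2 Correcting a surface by a phase

The *error* of a surface, $t\in\mathbb R^V$, on $e=(u,v)$ is $x_e=t[v]-t[u]-m_e$. Let $\alpha$ be a $(P,k)$-phase, and let $S:\mathbb R\to\mathbb R$ satisfy $S(y+P)=S(y)+P$. To *correct* $t$, we draw a single $U$ uniformly from $[0,P)$ and set

$$t[v]\leftarrow\alpha[v]+S\big(t[v]-\alpha[v]+U\big)\quad\text{for all }v.$$

A *sharp* correction uses $S(y)=P\lfloor y/P\rfloor$. A *smooth* correction uses a continuous $S$ whose slope is 0 on the first half of each period and 2 on the second half.

**Proposition 4** *Fix $t$, $\alpha$ and an edge. Let $x$ and $x^+$ be its errors before and after the correction, and let $\eta$ be its noise.*

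1. *For a sharp correction, $\Pr[x^+\ne\eta]\le|x-\eta|/P$.*
2. *For a smooth correction, $x^+=sx+(1-s)\eta$, where the random number $s$ satisfies*

$$0\le s\le2,\qquad\mathbb E\,s=1,\qquad\Pr[s\ne0]\le\frac12+\frac{|x-\eta|}P. \tag{6}$$

**Proof.** Put $y=t[u]-\alpha[u]+U$, which is uniform modulo $P$. We have $\alpha[v]-\alpha[u]=m_e+\eta+NP$ for an integer $N$. The term $NP$ cancels in the corrected difference, leaving

$$x^+=\eta+S(y+x-\eta)-S(y).$$

The interval between $y$ and $y+x-\eta$ contains a multiple of $P$ with probability at most $|x-\eta|/P$. This proves the first claim.

For the second, let $s$ be the average slope of $S$ on this interval, or the slope at $y$ if $x=\eta$. The slope at a uniform point has mean 1. The interval lies within a flat piece of $S$ with probability at least $1/2-|x-\eta|/P$. □

A smooth correction preserves the expected size of the inherited error, $sx$, but erases it about half of the time. This is useful because a violated edge costs the same however large its error is.

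### 3.3 The two-pass algorithm

All phases and offsets below are drawn independently.

**Algorithm TP**$(G,w,A,\epsilon)$. Let $J=\epsilon^{-1/14}$ and $K=\lceil\epsilon^{-2/7}\rceil$.

1. Solve (3), with $\Theta$ consisting of the frequencies needed in steps 2 and 3. Set $t=0$.
2. (Downward pass.) For each $P\in\{J,2J,4J,\dots\}$ with $P\le\epsilon^{-1/2}$, in decreasing order, apply a sharp correction with a $(P,\lceil1/(P\sqrt\epsilon)\rceil)$-phase.
3. (Upward pass.) For $j=1,\dots,L$, apply a smooth correction with a $(P_j,k_j)$-phase, where $P_j=2^{j-L}J$ and $k_j=4^{L-j}K$.
4. Draw $U$ uniformly from $[0,1)$, and return $\Delta[v]=\lfloor t[v]+U\rfloor$.

Call an edge *broken* if $x^+\ne\eta$ in some correction of the downward pass. Let $x_0$ denote the error at the end of that pass.

**Proposition 5** *The expected weight of the broken edges is $O(\epsilon^{1/4}/\sqrt J)$, and $\|x_0\mathbf 1_{\rm unbroken}\|=O(\epsilon^{1/4}\sqrt J)$.*

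**Proof.** By Proposition 3, the phase of period $P$ in step 2 has $\|\eta\|\le13\epsilon^{1/4}\sqrt P$. On an unbroken edge, $x_0$ equals the noise of the last phase, whose period is $J$. This gives the second claim.

Just before the correction of period $P$, the error restricted to the edges that are still unbroken has norm at most $13\epsilon^{1/4}\sqrt{2P}$. This also holds for the first correction, where the error is $-m_e$ and $2P>\epsilon^{-1/2}$. By Proposition 4, the expected weight newly broken is $O(\epsilon^{1/4}/\sqrt P)$. These bounds form a geometric series, whose largest term has $P=J$. □

Now fix an edge, $e$. Let $\eta_j$, $s_j$ and $x_j$ be its noise, its multiplier and its resulting error in the $j$th smooth correction. By Proposition 4,

$$x_L=s_1\cdots s_L\,x_0+x'+x'', \tag{7}$$

where

$$x'=\sum_{j=1}^L(1-s_j)\,s_{j+1}\cdots s_L\,\eta'_j,\qquad x''=\sum_{j=1}^L(1-s_j)\,s_{j+1}\cdots s_L\,\eta''_j.$$

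Let $B_j$ be the event that $e$ is unbroken and $s_1,\dots,s_j$ are all nonzero. Put $z_j=\mathbb E[\,|x_j|\mathbf 1_{B_j}]$ and $r_e=3J\sqrt{K\epsilon_e}$.

**Proposition 6** *For every edge,*

$$\mathbb E|x'|\le Lr_e,\qquad\mathbb E(x'')^2=O(Lp_e/K),\qquad\Pr[B_L]\le2\Big(\epsilon+\frac{Lz_0+L^2r_e}J\Big).$$

**Proof.** Since $P_j\sqrt{k_j}=J\sqrt K$, the bounds (5) read

$$\mathbb E|\eta'_j|\le r_e,\qquad\mathbb E|\eta''_j|\le\beta P_j,\qquad\mathbb E(\eta''_j)^2\le4^{j-L}\cdot40Lp_e/K,$$

where $\beta=5/(J\sqrt K)\le5\epsilon^{3/14}$.

The relations (6) hold conditionally on all earlier choices. Hence, given everything up to and including the $j$th correction, the product $s_{j+1}\cdots s_L$ has mean 1 and second moment at most $2^{L-j}$. Since $|1-s_j|\le1$, the first claim follows. The second follows from Minkowski's inequality:

$$\sqrt{\mathbb E(x'')^2}\le\sum_{j=1}^L2^{(L-j)/2}\,2^{j-L}\sqrt{40Lp_e/K}=O\big(\sqrt{Lp_e/K}\big).$$

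For the third claim, let $g_j=P_j\Pr[B_j]$ for $0\le j\le L$, with $P_0=2^{-L}J$, and let $g=\max_jg_j$. The noise $\eta_j$ is independent of $B_{j-1}$, and $P_j=2P_{j-1}$. Therefore,

$$\mathbb E[\,|\eta_j|\mathbf 1_{B_{j-1}}]\le r_e+2\beta g.$$

Proposition 4 now yields

$$z_j\le z_{j-1}+r_e+2\beta g,\qquad g_j\le g_{j-1}+z_{j-1}+r_e+2\beta g.$$

Summing these recurrences gives $g\le P_0+Lz_0+L^2(r_e+2\beta g)$. For small $\epsilon$ we have $2\beta L^2\le1/2$, so $g\le2(P_0+Lz_0+L^2r_e)$. Finally, $\Pr[B_L]\le g/J$ and $P_0/J\le\epsilon$. □

**Proof of Theorem 1.** Given the final $t$, the difference $\Delta[v]-\Delta[u]$ is the floor or the ceiling of $m_e+x_L$, and its mean is $m_e+x_L$. The probability that it falls outside $A_e$ is thus at most the distance from $m_e+x_L$ to $[\min A_e,\max A_e]$. By (4), this is at most $\max(0,|x_L|-p_e)$.

If $e$ is unbroken and $B_L$ fails, the first term of (7) vanishes. Moreover, $|x''|-p_e\le(x'')^2/(4p_e)$. Hence,

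$$\Pr[e\text{ is violated}]\le\Pr[e\text{ is broken}]+\Pr[B_L]+\mathbb E|x'|+\frac{\mathbb E(x'')^2}{4p_e}.$$

When $p_e=0$ we have $x''=0$, and the last term is omitted. Sum over the edges with weights $w_e$. By Propositions 5 and 6, the expected cost is

$$O\Big(L\Big(\frac{\epsilon^{1/4}}{\sqrt J}+J\sqrt{K\epsilon}+\frac1K\Big)+L^2\sqrt{K\epsilon}+\epsilon\Big). \tag{8}$$

Each of the three terms in the inner parentheses is $O(\epsilon^{2/7})$, and $L^2\sqrt{K\epsilon}=O(L^2\epsilon^{5/14})$ is of lower order. The dropped edges add at most $\epsilon$. The program (3) has $O(L)$ matrices, and all the exponents $k$ are polynomial in $1/\epsilon$, which gives the running time. □

## 4 Tightness of the exponent

We call a gap problem *UG-hard* if the gap problem of Unique Games reduces to it in polynomial time. Under the Unique Games Conjecture [11], such a problem is NP-hard.

**Theorem 2** *Let $1/2\le\tau<1$. There is $c_\tau>0$ such that, for every sufficiently small $\epsilon>0$, it is UG-hard to distinguish instances of PUP$_\tau$ on general graphs with optimum at most $\epsilon$ from instances with optimum at least $c_\tau\epsilon^{2/7}$. For $\tau=1/2$, this holds even if $\psi$ takes only the values $0,\frac14,\frac12,\frac34$. For $0<\tau<1/2$ and for the strict PUP, the first statement holds with $\epsilon^{1/2}$ in place of $\epsilon^{2/7}$.*

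As in [10], we construct an integrality gap and apply a theorem of Raghavendra. Consider weighted binary constraints over a finite domain, $D$, with total weight 1. A *vector solution* consists of a unit vector, $\mathbf b_0$, and real vectors, $\mathbf b_{v,x}$, for all variables $v$ and all $x\in D$, subject to two conditions:

- For each $v$, the vectors $\mathbf b_{v,x}$ are pairwise orthogonal and sum to $\mathbf b_0$.
- For each constraint on $(u,v)$, the numbers $\mathbf b_{u,x}\cdot\mathbf b_{v,y}$ are non-negative.

These numbers form a probability distribution on $D^2$. The *cost* of the vector solution is the weighted average, over the constraints, of the probability of a forbidden pair. This is the basic semidefinite relaxation.

**Theorem 3 (Raghavendra [16])** *Let $\Gamma$ be a set of binary relations on a finite domain. Suppose that some instance over $\Gamma$ has a vector solution of cost at most $c$, while every assignment costs at least $s$. Then, for every $\gamma>0$, it is UG-hard to distinguish instances over $\Gamma$ with optimum at most $c+\gamma$ from instances with optimum at least $s-\gamma$.*

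### 4.1 The instance

Fix a small $\epsilon$ and an odd integer $M\ge1/\epsilon$. Put $\delta=10^{-7}\epsilon^{2/7}$, and define the integer $\ell$ by $\delta/2<2^{-\ell}\le\delta$. From now on,

$$\Theta=\{2\pi j/M:\ 1\le j\le(M-1)/2\}\subset(0,\pi).$$

A *point* is a tuple, $\xi=(\xi_\theta)_{\theta\in\Theta}$, of unit vectors in $\mathbb C^3$. The *profile* of an ordered pair of points, $(\xi,\xi')$, is the function $\lambda_\theta=\langle\xi'_\theta,\xi_\theta\rangle$, where the inner product is linear in its first argument.

The group $U(3)^\Theta$ acts transitively on the pairs with a given profile. Applying a Haar-random group element to any one of them therefore gives a well-defined *random pair* with that profile. We will often apply one random group element to a whole configuration of points. Every pair in the configuration then becomes a random pair with its own profile.

We use the following types of constraints on a function, $F$, from points to integers.

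| Type | Profile $\lambda_\theta$ | Allowed values of $F(\xi')-F(\xi)$ |
|---|---|---|
| $T_*$ | $1-\epsilon$ | $\{0\}$ |
| $T_0$ | $\mathrm e^{\mathrm i\theta}$ | $\{1\}$ |
| $T_j$, $1\le j\le\ell$ | $1-2^{-j}+2^{-j}\mathrm e^{\mathrm i\theta}$ | $\{0,1\}$ |

To draw a constraint, choose each of $T_*$, $T_0$ and $T_1$ with probability $1/4$. With the remaining probability, choose $T_j$, $0\le j\le\ell$, with probability proportional to $2^j$. Then draw a random pair with the corresponding profile.

We make the instance finite in the manner of [6]. Partition the points into finitely many measurable cells, of diameter at most $\epsilon/(2M)$ in each coordinate $\theta$. Take the cells small enough that no constrained pair lies within a single cell. The cells are the variables, and the weights are the probabilities induced by the distribution above. The domain is $D=\{0,\dots,M-1\}$, with differences taken in $\mathbb Z$.

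**Proposition 7** *The instance has a vector solution of cost at most $3\epsilon$.*

**Proof.** Choose a point, $\xi^v$, in each cell, $v$. Let $\tilde\xi^v_\theta=\sqrt{1-\epsilon}\,\xi^v_\theta\oplus\sqrt\epsilon\,\mathbf e_v$, where the $\mathbf e_v$ are orthonormal. Regard complex vectors as real ones, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and define

$$\mathbf b_{v,x}=\frac1M\Big(\mathbf b_0\oplus\bigoplus_{\theta\in\Theta}\sqrt2\,\mathrm e^{-\mathrm i\theta x}\,\tilde\xi^v_\theta\Big).$$

Then $\sum_x\mathbf b_{v,x}=\mathbf b_0$, and

$$\mathbf b_{u,x}\cdot\mathbf b_{v,y}=\frac1{M^2}\Big(1+2\sum_{\theta\in\Theta}\operatorname{Re}\big(\mathrm e^{-\mathrm i\theta(y-x)}\langle\tilde\xi^v_\theta,\tilde\xi^u_\theta\rangle\big)\Big). \tag{9}$$

For $u=v$ and $x\ne y$, this vanishes.

Each profile in the table has the form $\sum_d\nu(d)\mathrm e^{\mathrm i\theta d}$ for a distribution, $\nu$, on $\mathbb Z_M$. For $T_*$, it is $0$ with probability $1-\epsilon$ and uniform otherwise. For $T_j$, it is $1$ with probability $2^{-j}$ and $0$ otherwise.

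Consider a constraint on $(u,v)$. If $(\xi^u,\xi^v)$ had exactly the tabulated profile, Fourier inversion would make (9) equal to $(1-\epsilon)\nu(y-x)/M+\epsilon/M^2$. The actual profile differs from it by at most $\epsilon/M$ at each $\theta$, which changes (9) by at most $\epsilon/M^2$. Hence,

$$\mathbf b_{u,x}\cdot\mathbf b_{v,y}\ge(1-\epsilon)\,\nu(y-x)/M\ge0.$$

The allowed differences have $\nu$-probability at least $1-\epsilon$, and they do not wrap around when $x\le M-2$. The allowed pairs therefore have probability at least $(1-\epsilon)^2(1-1/M)\ge1-3\epsilon$. □

### 4.2 The cost of an assignment

Suppose, for contradiction, that a measurable integer-valued $F$ violates a random constraint with probability at most $\delta$. Let $\delta_*$ and $\delta_j$ be its violation probabilities on the individual types. Then

$$\delta_*,\ \delta_0,\ \delta_1\le4\delta,\qquad\sum_{j=0}^\ell2^{j-\ell}\delta_j\le8\delta. \tag{10}$$

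We call $F(\xi')-F(\xi)$ the *increment* of the pair $(\xi,\xi')$. Type $T_\ell$ permits an increment of 1, but $F$ can rarely make use of it.

**Proposition 8** *A random pair of type $T_\ell$ has a nonzero increment with probability at most $33\delta$.*

**Proof.** Let $q_j$ be this probability for type $T_j$. For $j\ge1$ and $p=2^{-j}$, consider the three points with coordinates

$$\big(\sqrt p,\sqrt p,\sqrt{1-2p}\big),\qquad\big(\mathrm e^{\mathrm i\theta}\sqrt p,\sqrt p,\sqrt{1-2p}\big),\qquad\big(\mathrm e^{\mathrm i\theta}\sqrt p,\mathrm e^{\mathrm i\theta}\sqrt p,\sqrt{1-2p}\big).$$

The two consecutive pairs have type $T_j$, and the outer pair has type $T_{j-1}$. If none of the three is violated, then the two consecutive increments and their sum all lie in $\{0,1\}$. The number of nonzero consecutive increments then equals the outer increment. Moving the configuration randomly, we obtain

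$$2q_j\le q_{j-1}+2(2\delta_j+\delta_{j-1}).$$

Multiplying by $2^{j-1}$ and summing over $j$ gives $2^\ell q_\ell\le1+4\sum_{j=0}^\ell2^j\delta_j$. By (10), $q_\ell\le2^{-\ell}+32\delta\le33\delta$. □

A pair *has angles* $(a_\theta)$ if its profile is real and equals $\cos a_\theta$, with $0\le a_\theta\le\pi/2$. By moving along great circles, such a pair can be subdivided into a chain of $N$ pairs with angles $(a_\theta/N)$. A union bound along such chains is the device used for Gaussian noise sensitivity in [13].

**Proposition 9** *Let $I$ be the increment of a random pair with angles $(a_\theta)$.*

1. *If $a_\theta\le\sqrt\epsilon$ for all $\theta$, then $\Pr[I\ne0]\le8\delta$.*
2. *If $a_\theta\le\sqrt\delta\,\theta/4$ for all $\theta$, then $\Pr[I\ne0]\le66\delta$.*
3. *If $a_\theta\le\theta/4$ for all $\theta$, then $\Pr[|I|>1]\le8\delta$.*

**Proof.** Let $\lambda$ be a profile such that $a_\theta\le\sigma_\theta$ for all $\theta$, where $\sigma_\theta=\sqrt{1-|\lambda_\theta|^2}$. Take

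$$\zeta_\theta=(1,0,0),\qquad\xi_\theta=(\overline{\lambda_\theta},\sigma_\theta,0),\qquad\xi'_\theta=(\overline{\lambda_\theta},\sigma_\theta\cos b_\theta,\sigma_\theta\sin b_\theta).$$

Both $(\xi,\zeta)$ and $(\xi',\zeta)$ have profile $\lambda$. The profile of $(\xi,\xi')$ is $1-\sigma_\theta^2(1-\cos b_\theta)$, and we can choose $b_\theta$ to make it equal to $\cos a_\theta$. The increment of $(\xi,\xi')$ is the difference between those of the other two pairs.

For type $T_*$ we have $\sigma_\theta^2\ge\epsilon$. For type $T_j$, with $p=2^{-j}$,

$$\sigma_\theta^2=4p(1-p)\sin^2(\theta/2)\ge4p(1-p)\,\theta^2/\pi^2.$$

This is at least $\delta\theta^2/16$ for $j=\ell$, and at least $\theta^2/16$ for $j=1$. The three claims follow by using the types $T_*$, $T_\ell$ and $T_1$, respectively, together with (10) and Proposition 8. □

Call a pair *short* if it has angles $a_\theta\le\epsilon^{1/4}\sqrt\theta/4$.

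**Proposition 10** *The increment, $I$, of a random short pair satisfies $\Pr[|I|>2]\le24\delta$ and $\Pr[I\ne0]\le156\,\delta^{3/4}$.*

**Proof.** Pass from the first point to the second in three moves. These replace, in turn, the coordinates with

$$\theta\le\sqrt\epsilon,\qquad\sqrt\epsilon<\theta\le\sqrt{\epsilon/\delta},\qquad\theta>\sqrt{\epsilon/\delta}.$$

Each move has angle zero outside its own range.

The first move has angles at most $\sqrt\epsilon$, so its increment is zero except with probability $8\delta$. The other two have angles at most $\theta/4$, so each has an increment of size at most 1 except with probability $8\delta$. This proves the first bound.

Next, subdivide each of the last two moves into $\lceil\delta^{-1/4}\rceil\le2\delta^{-1/4}$ pairs. Their angles are at most $(\epsilon\delta)^{1/4}\sqrt\theta/4$. This is at most $\sqrt\epsilon$ in the middle range, and at most $\sqrt\delta\,\theta/4$ in the upper range. By Proposition 9,

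$$\Pr[I\ne0]\le8\delta+2\delta^{-1/4}(8\delta+66\delta)\le156\,\delta^{3/4}.$$

□

A chain of pairs with real profiles can return to its starting point multiplied by a phase factor. This is the geometric phase familiar from optics, and we need it in the following form.

**Proposition 11** *Let $h\ge1$ be an integer. Every point, $\xi$, is joined to the point $(\mathrm e^{\mathrm ih\theta}\xi_\theta)$ by a chain of 24 pairs with angles $a_\theta\le\sqrt{h\theta}$.*

**Proof.** We treat each $\theta$ separately, and may assume that $\xi_\theta=(1,0,0)$. Let $8\kappa\in[0,2\pi)$ be the residue of $h\theta$ modulo $2\pi$. Define $a\in[0,\pi/4)$ by $\tan^2a=\tan\kappa$, and consider the vectors

$$(1,0,0),\qquad(\cos a,\sin a,0),\qquad\mathrm e^{\mathrm i\kappa}(\cos a,-\mathrm i\sin a,0),\qquad\mathrm e^{\mathrm i\kappa}(1,0,0).$$

The first and third consecutive inner products equal $\cos a$. The second is

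$$\mathrm e^{\mathrm i\kappa}(\cos^2a-\mathrm i\sin^2a)=\sqrt{\cos^4a+\sin^4a}\ge\cos2a.$$

All three angles are thus at most $2a\le2\sqrt{\tan\kappa}\le\sqrt{8\kappa}\le\sqrt{h\theta}$. Repeating these three steps eight times multiplies the vector by $\mathrm e^{8\mathrm i\kappa}=\mathrm e^{\mathrm ih\theta}$. □

**Proposition 12** *Every integer assignment to the instance costs more than $\delta=10^{-7}\epsilon^{2/7}$.*

**Proof.** An assignment of cost at most $\delta$ defines a function $F$ as above. Take $h=\lceil\epsilon^{-1/14}\rceil$, and join $\xi$ to $(\mathrm e^{\mathrm ih\theta}\xi_\theta)$ by two chains. The first consists of $h$ pairs of type $T_0$. The second is the chain of Proposition 11, subdivided into

$$N=24\big\lceil4\sqrt h\,\epsilon^{-1/4}\big\rceil\le170\,\epsilon^{-2/7}$$

short pairs. Move the whole configuration randomly.

If the first chain has no violation, then the increments of the second chain sum to $h$. In that case, either one of them exceeds 2 in size, or at least $h/2$ of them are nonzero. By (10), Proposition 10 and Markov's inequality,

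$$1\le4h\delta+24N\delta+\frac{312\,N\delta^{3/4}}h. \tag{11}$$

The first two terms sum to less than $10^{-3}$. The third is at most

$$312\cdot170\cdot10^{-21/4}\,\epsilon^{-2/7+3/14+1/14}<0.3,$$

since the exponent of $\epsilon$ is zero. This contradicts (11). □

### 4.3 From the instance to PUP

**Proof of Theorem 2.** Apply Theorem 3, with $\gamma=\epsilon$, to Propositions 7 and 12. Over the domain $D$, with allowed differences $\{0\}$, $\{1\}$ and $\{0,1\}$, it is UG-hard to distinguish optimum at most $4\epsilon$ from optimum at least $\delta-\epsilon$.

Enlarging the domain to $\mathbb Z$ cannot increase the optimum, and decreases it by at most $1/M\le\epsilon$. To see this, add a common random residue to an integer assignment and reduce it modulo $M$. A satisfied constraint becomes violated with probability at most $1/M$.

By Proposition 1, it is therefore UG-hard to distinguish instances of PUP$_\tau$ with optimum at most $2\epsilon/r$ from instances with optimum at least $(\delta-2\epsilon)/(2r)$. For small $\epsilon$ we have $\delta-2\epsilon\ge\delta/2$, and rescaling $\epsilon$ gives the first statement. For $\tau=1/2$ we may take $r=2$, so that all values of $\psi$ are multiples of $1/4$.

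For the rigid case, use only the types $T_*$ and $T_0$, each with probability $1/2$. The proof of Proposition 7 is unchanged. Let $\delta$ now denote the cost of any assignment. The first claim of Proposition 9 uses only $T_*$, and remains valid. Proposition 11, with $h=1$, joins the ends of a $T_0$ pair by a chain that subdivides into at most $72/\sqrt\epsilon$ pairs with angles at most $\sqrt\epsilon$. Either the $T_0$ pair is violated, or one of these pairs has a nonzero increment. Hence, $1\le2\delta+576\,\delta/\sqrt\epsilon$, and so $\delta\ge\sqrt\epsilon/600$. The rest of the argument is as before. □

Together, Theorems 1 and 2 show that, if the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best exponent attainable in randomized polynomial time on general graphs is $2/7$ for every $1/2\le\tau<1$. Whether the factor $\log(1/\epsilon)$ in Theorem 1 is needed remains open.

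## References

[1] R. Bar-Yehuda and I. Yavneh, *A factor-two approximation algorithm for two-dimensional phase-unwrapping*, manuscript, Technion, October 2004.

[2] L. Barto and M. Kozik, *Robustly solvable constraint satisfaction problems*, SIAM J. Comput., 45 (2016), pp. 1646–1669.

[3] M. Charikar, K. Makarychev, and Y. Makarychev, *Near-optimal algorithms for unique games*, in Proc. 38th ACM STOC, 2006, pp. 205–214.

[4] C. W. Chen and H. A. Zebker, *Network approaches to two-dimensional phase unwrapping: Intractability and two new algorithms*, J. Opt. Soc. Am. A, 17 (2000), pp. 401–414.

[5] V. Dalmau, M. Kozik, A. Krokhin, K. Makarychev, Y. Makarychev, and J. Opršal, *Robust algorithms with polynomial loss for near-unanimity CSPs*, SIAM J. Comput., 48 (2019), pp. 1763–1795.

[6] U. Feige and G. Schechtman, *On the optimality of the random hyperplane rounding technique for MAX CUT*, Random Structures Algorithms, 20 (2002), pp. 403–440.

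[7] D. C. Ghiglia and L. A. Romero, *Minimum $L^p$-norm two-dimensional phase unwrapping*, J. Opt. Soc. Am. A, 13 (1996), pp. 1999–2013.

[8] M. X. Goemans and D. P. Williamson, *Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming*, J. Comput. System Sci., 68 (2004), pp. 442–470.

[9] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar, *Beating the random ordering is hard: Every ordering CSP is approximation resistant*, SIAM J. Comput., 40 (2011), pp. 878–914.

[10] V. Guruswami and Y. Zhou, *Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set*, Theory Comput., 8 (2012), pp. 239–267.

[11] S. Khot, *On the power of unique 2-prover 1-round games*, in Proc. 34th ACM STOC, 2002, pp. 767–775.

[12] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?*, SIAM J. Comput., 37 (2007), pp. 319–357.

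[13] G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, in Proc. 27th IEEE Conference on Computational Complexity, 2012.

[14] R. Lanka, *PURE: Scalable phase unwrapping with spatial redundant arcs*, arXiv:1805.00321, 2018.

[15] R. O'Donnell, Y. Wu, and Y. Zhou, *Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups*, in Proc. 26th IEEE Conference on Computational Complexity, 2011.

[16] P. Raghavendra, *Optimal algorithms and inapproximability results for every CSP?*, in Proc. 40th ACM STOC, 2008, pp. 245–254.

[17] U. Zwick, *Finding almost-satisfying assignments*, in Proc. 30th ACM STOC, 1998, pp. 551–560.
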